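# Outlier Removal and a Central Limit Theorem for Arbitrary Integer Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dunagan and Vempala showed that any distribution on $n$-dimensional $b$-bit integer points can be freed of $O(h/\epsilon)$-outliers by discarding an $\epsilon$ fraction of it, where $h=n(b+\ln\frac n\epsilon)$. We show that the same loss buys a central limit theorem in total variation, with no assumption of aperiodicity or smoothness. The remaining points can be given $O(h)$ new integer coordinates, of which the old ones are affine functions. In these coordinates the sum of $N$ independent samples is within $O(h/\sqrt{\epsilon N})$ of a discrete Gaussian, once $\epsilon N\ge Ch^2\ln 2h$. This distance is optimal up to a factor $O(\log N)$. Earlier assumption-free theorems of this kind depend polynomially on the number of possible values, which is exponential in $nb$.

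Two consequences involve no removal. First, suppose a sum of $N$ independent discrete random elements of an abelian group takes some value with probability $e^{-d}$. Then it is $\delta$-close to an affine image of an $O(d\log N)$-dimensional discrete Gaussian, plus an independent remainder with $\tilde O(d^2/\delta^2)$ nonzero terms in expectation. Second, a sum of $N$ independent, identically distributed $b$-bit vectors is within $\tilde O((n^2b^2/N)^{1/3})$ of an infinitely divisible law in total variation. These results are structural, and we do not claim a polynomial time algorithm.

## 1 Introduction

Outliers are usually discarded in the hope that what is left will obey a simple model, and the model most often hoped for is the Gaussian. Single observations need not cooperate, but the central limit theorem suggests that their sums should. How many observations does this take, if we know nothing about the data except the number of bits in a point?

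Let $\mathbb Z_b^n$ be the set of integer vectors with $n$ coordinates of absolute value at most $2^b$, where $b\ge1$. For $0<\epsilon\le1$ put
$$h=n\left(b+\ln\frac n\epsilon\right).$$
Call a point a *$\beta$-outlier* if in some direction it lies more than $\sqrt\beta$ standard deviations from the mean. Improving on [BFKV 99], Dunagan and Vempala [DV 04] proved that every distribution on $\mathbb Z_b^n$ has a $(1-\epsilon)$ fraction with no $O(h/\epsilon)$-outliers. By the Berry–Esseen theorem, sums of polynomially many of the surviving points look Gaussian to every halfspace. We ask that they look Gaussian to *every* test, that is, in the total variation distance $d_{TV}$.

Here a second obstacle appears. The uniform distribution on $\{0,1,2^b\}$ has no outliers. Yet a sum of $N\ll2^b$ samples occupies short runs of integers separated by long gaps, and resembles no one-dimensional Gaussian. The data is really two-dimensional: it is the image of $(0,0),(1,0),(0,1)$ under $(y_1,y_2)\mapsto y_1+2^by_2$.

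Accordingly, a *lift* of $S\subset\mathbb Z^n$ is a map $y:S\to\mathbb Z^r$ such that $x=c+Ay(x)$ on $S$, for some integer matrix $A$ and integer vector $c$. One can always lift by giving each point its own coordinate, but then the dimension and the number of summands needed may be exponential. A more frugal approach is to add a coordinate only when the data is nearly periodic in some direction. However, a new coordinate can expose new outliers, and their removal can expose new periodicities. Can these two effects feed each other until the data is exhausted?

We show that they cannot. Write $\mathcal N_{\mathbb Z}(a,\Sigma)$ for the *discrete Gaussian* on $\mathbb Z^r$, whose mass at $y$ is proportional to $\exp(-\frac12(y-a)^T\Sigma^{-1}(y-a))$. For $r=0$ it is a point mass. Throughout, $C$ and $c_0$ denote large and small positive absolute constants, which may change from line to line.

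**Theorem 1 (Gaussian Sums over Integer Support)** *Let $\mu$ be a distribution on $\mathbb Z_b^n$ and let $0<\epsilon\le1$. There exist a set $S$ and a lift $y:S\to\mathbb Z^r$ such that*

*(i) $\mu(S)\ge1-\epsilon$ and $r\le11h$;*

*(ii) for every $N$ with $\epsilon N\ge Ch^2\ln2h$, the sum $T$ of the lifts of $N$ independent samples from $\mu$ conditioned on $S$ satisfies*
$$d_{TV}\big(T,\ \mathcal N_{\mathbb Z}(\mathbf ET,\operatorname{Cov}T)\big)=O\left(\frac h{\sqrt{\epsilon N}}\right).$$

The sum of the samples themselves is $Nc+AT$, so it is just as close to an affine image of a discrete Gaussian.

Most multidimensional limit theorems on a lattice assume a quantitative form of aperiodicity, as in [BH 10, KLP 17, BLX 18, FS 20]. The closest results without such an assumption come from learning theory. Daskalakis, Diakonikolas, O'Donnell, Servedio and Tan [DDOST 13] described all sums of independent variables with values in $\{0,\dots,K-1\}$. For summands with $K$ possible values, the theorems on Poisson multinomial distributions [DKT 15, DDKT 16, DKS 16] give a Gaussian in about $K$ dimensions plus a remainder of $\mathrm{poly}(K/\delta)$ summands, with error $\delta$; see also [DLS 18]. To our knowledge, all such bounds are at least polynomial in $K$, which is $2^{\Theta(nb)}$ here. Ours are polynomial in $\log K$.

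In section 2 we describe the algorithm behind theorem 1, which alternates outlier removal with lifting. It is finite, but one step is a lattice problem and we make no claim about its running time. In section 3 we show that it removes both outliers and periodicities while keeping the bound $\beta=O(h/\epsilon)$ of [DV 04]. In section 4 we deduce theorem 1.

In section 5 we put the outliers back and allow the summands to have different distributions. The remainder then has $\tilde O(n^2b^2/\delta^2)$ nonzero terms in expectation. The notation $\tilde O$ hides logarithmic factors, including powers of $\log N$, which the remainder bounds cited above avoid.

Section 5 also treats a classical question. Kolmogorov [K 56] proved that the distribution function of a sum of $N$ independent, identically distributed real variables is always close to an infinitely divisible one, and Arak [A 81] found the exact rate $N^{-2/3}$. In total variation the statement is false for general real laws [Z 91]. We prove it for all laws on $\mathbb Z_b^n$, with error $\tilde O((n^2b^2/N)^{1/3})$.

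In section 6 we replace the bound on the number of bits by the assumption that the sum, in any abelian group, has an atom of probability $e^{-d}$. The inverse Littlewood–Offord theorems of Tao and Vu [TV 09] and Nguyen and Vu [NV 11] treat random signed sums with $d=O(\log N)$, and place most coefficients in a small progression of bounded rank. Our dimension bound is weaker in that range. On the other hand, we determine the law of the sum, and $d$ may be nearly $\sqrt N$.

In section 7 we show that the sums of theorem 1 can be learned from polynomially many observations. Section 8 shows that the distance in theorem 1 is optimal up to a factor $O(\log N)$. Section 9 collects the facts about lattices that we use.

## 2 An Algorithm for Outlier Removal with Lifting

We first say what the algorithm should achieve. For a positive definite matrix $M$ and $\theta\in\mathbb R^r$, let
$$\operatorname{dist}_M(\theta)^2=\min_{z\in\mathbb Z^r}(\theta-z)^TM(\theta-z).$$
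For a random vector $Y_i$ in $\mathbb Z^r$, let $\varphi_i(\theta)=\mathbf E\,e^{2\pi\sqrt{-1}\,\theta^TY_i}$.

**Definition 1 (Regularity)** *Let $Y_1,\dots,Y_m$ be finitely supported random vectors in $\mathbb Z^r$, and let $M=\frac1m\sum_i\operatorname{Cov}Y_i$. They are $(\beta,H)$-regular, where $H\geq 1$, if $M$ is positive definite and*

*(a) $(y-\mathbf EY_i)^TM^{-1}(y-\mathbf EY_i)\le\beta$ for every $i$ and every $y$ in the support of $Y_i$;*

*(b) $\frac1m\sum_i(1-|\varphi_i(\theta)|)\ge\frac13\min\{1/\beta,\ \operatorname{dist}_M(\theta)^2\}$ for every $\theta\in\mathbb R^r$;*

*(c) $r\le H$ and $\det(\beta M)\le e^H$.*

Condition (a) says that there are no $\beta$-outliers. Condition (b) says that there are no approximate periodicities other than those of $\mathbb Z^r$ itself.

The input consists of distributions $\mu_1,\dots,\mu_m$ on $\mathbb Z_b^n$. Theorem 1 needs only $m=1$. A *point* is a pair $\omega=(i,x)$ with $\mu_i(x)>0$, and its weight is $p(\omega)=\mu_i(x)/m$. The algorithm keeps a set $S$ of points. Those with first entry $i$ form the *group* $S_i$, which will never be empty.

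We think of a coordinate as a function on the points. Let $F_S$ be the space of real functions on $S$, modulo functions that are constant on each group. Give it the Euclidean norm
$$\|f\|^2=\sum_i\min_{t\in\mathbb R}\sum_{\omega\in S_i}p(\omega)(f(\omega)-t)^2 .$$
The $i$th minimum is attained at the weighted mean $\bar f_i$ of $f$ on $S_i$.

The integer-valued functions form a lattice $Z_S$ spanning $F_S$. A subspace $V$ is *rational* if it is spanned by $L_V=V\cap Z_S$. Besides $S$, the algorithm keeps a rational subspace $V$, the span of the current coordinates. When points are deleted, $V$ is replaced by its restriction to the remaining points.

**Algorithm 1 (Removal and Lifting):** Start with all points, and with $V$ spanned by the $n$ coordinates of $x$. Repeatedly apply the first rule that is applicable, and stop when none is.

1. If some $S_i$ has more than one point and $\mu_i(S_i)<7/8$, delete all but one of its points.
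2. If deleting a set $E$ would leave every group nonempty and lower $\dim V$ by some $j\ge1$, and $p(E)\le j/\beta$, delete $E$.
3. If $(f(\omega)-\bar f_i)^2>\beta\|f\|^2$ for some $f\in V$ and $\omega\in S_i$, delete $\omega$.
4. If some $z\in Z_S$ satisfies
$$\operatorname{dist}(z,V)^2\le\frac1{6e\beta}\quad\text{and}\quad\operatorname{dist}(z,L_V)^2>e\operatorname{dist}(z,V)^2,$$
replace $V$ by $V+\mathbb Rz$.

Rule 3 is ordinary outlier removal. Rule 4 adopts as a new coordinate an integer function that is almost linear, unless this is explained by its being near an existing integer linear function. In the example of section 1, with $b$ large, the indicator of the point $2^b$ is such a function.

The algorithm stops, since each step either shrinks $S$, or keeps $S$ and increases $\dim V\le|S|$.

## 3 Outlier Removal over Integer Support

**Theorem 2 (Outlier Removal with Lifting)** *Let $\mu_1,\dots,\mu_m$ be distributions on $\mathbb Z_b^n$ and let $0<\epsilon\le1$. There exist nonempty subsets $S_i$ of their supports, maps $y_i:S_i\to\mathbb Z^r$, an integer matrix $A$ and integer vectors $c_i$ such that*

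*(i) $\frac1m\sum_i\mu_i(S_i)\ge1-\epsilon$, and each $S_i$ is a single point or has $\mu_i(S_i)\ge7/8$;*

*(ii) $x=c_i+Ay_i(x)$ for all $x\in S_i$;*

*(iii) if $Y_i$ is the image under $y_i$ of a sample from $\mu_i$ conditioned on $S_i$, then $Y_1,\dots,Y_m$ are $(100h/\epsilon,\ 11h)$-regular.*

For $m=1$, condition (a) alone recovers the bound of [DV 04]. That paper charges the removed mass to the change in a determinant, and so do we. We need a version of the determinant that also pays for lifting and behaves well when the dimension changes.

For rational $U\subset V$, give $V/U$ the quotient norm, and let $\operatorname{vol}(V/U)$ be the covolume of the image of $L_V$ in it. Put
$$D(V/U)=2\ln\operatorname{vol}(V/U)+\dim(V/U)\ln(6\beta),\qquad D(V)=D(V/0).$$
By fact 1 in section 9, $D(V/U)=D(V)-D(U)$.

**Definition 2 (Potential Function: $\Phi$)**
$$\Phi(S,V)=\dim V+\sup\{D(V/U):U\subset V\text{ rational}\}.$$

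Taking $U=V$ and $U=0$ shows that $\Phi\ge\dim V$ and $\Phi\ge\dim V+D(V)$. The supremum is suggested by the canonical filtration of a lattice [G 84]. The first lemma plays the role of the $\alpha$-core determinant bound in [DV 04].

**Lemma 1 (No Small Volumes)** *If rule 2 is not applicable, then $D(U)\ge\dim U$ for every rational $U\subset V$.*

**Proof:** Give each ordered pair $(\omega,\omega')$ in a common group $S_i$ the weight $p(\omega)p(\omega')/(2p(S_i))$. Then $\|f\|^2$ is the weighted sum of the squares of the linear forms $f(\omega)-f(\omega')$. These forms take integer values on $Z_S$.

Let $U_0\subset V$ have dimension $j\ge1$. Say that $U_0$ *separates* a pair if the form of the pair does not vanish on $U_0$, and let $w$ be the total weight of separated pairs. In each group choose $\omega'$ at random in proportion to $p$, and let $E$ consist of the points separated from the chosen point of their group. The expectation of $p(E)$ is $2w$. Deleting $E$ leaves every group nonempty and makes $U_0$ vanish, so it lowers $\dim V$ by at least $j$. Since rule 2 is not applicable, $w\ge j/(2\beta)$.

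Now let $u=\dim U$. By the Cauchy–Binet formula, $u!\operatorname{vol}(U)^2$ is a sum over ordered $u$-tuples of pairs. Each term is the product of their weights times the square of an integer determinant, which is nonzero when the $u$ forms are independent on $U$.

After $k$ independent forms have been chosen, their common kernel in $U$ has dimension $u-k$. The admissible choices for the next form therefore have weight at least $(u-k)/(2\beta)$. Hence $\operatorname{vol}(U)^2\ge(2\beta)^{-u}$, and $D(U)\ge u\ln3$. ■

**Lemma 2 (Removal)** *No deletion increases $\Phi$. Deleting a set $E$ by rule 2 or rule 3 lowers $\Phi$ by at least $\beta p(E)$.*

**Proof:** Let $\pi:V\to V'$ be restriction to the remaining points. It is onto, does not increase norms, and maps $L_V$ into $L_{V'}$. For rational $U'\subset V'$ and $U=\pi^{-1}(U')$, fact 2 gives
$$D(V'/U')\le D(V/U).\tag{1}$$
So $\Phi$ falls by at least the drop in dimension. This proves the first claim, and the second for rule 2.

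Suppose rule 3 deletes $\omega\in S_i$. Let $\lambda>\beta$ be the maximum of $(f(\omega)-\bar f_i)^2/\|f\|^2$ over nonzero $f\in V$, and note that $p(\omega)\lambda\le1$. If $U\ne0$, then (1) and lemma 1 give
$$D(V'/U')\le D(V)-1\le D(V)-p(\omega)\lambda.$$
If $U=0$, then $\pi$ is a bijection and $U'=0$. Since
$$\|\pi f\|^2\le\|f\|^2-p(\omega)(f(\omega)-\bar f_i)^2,$$
we have $(\det\pi)^2\le1-p(\omega)\lambda$, and again $D(V')\le D(V)-p(\omega)\lambda$. ■

**Lemma 3 (Lifting)** *Rule 4 does not increase $\Phi$.*

**Proof:** The second condition of the rule implies $z\notin V$. Let $V'=V+\mathbb Rz$. It suffices to show that $D(V'/U')\le D(V)-1$ for every rational $U'\subset V'$.

Suppose first that $U'\subset V$. We have $\operatorname{vol}(V')\le\operatorname{vol}(V)\operatorname{dist}(z,V)$, and $D(U')\ge0$ by lemma 1. Thus
$$D(V'/U')\le D(V')\le D(V)+\ln\big(6\beta\operatorname{dist}(z,V)^2\big)\le D(V)-1.$$

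Otherwise $V+U'=V'$. Put $U=U'\cap V$. The inclusion of $V$ in $V'$ induces a bijection $V/U\to V'/U'$, which maps one lattice into the other with some index $q$. By fact 2,
$$D(V'/U')\le D(V)-D(U)-2\ln q.$$
By lemma 1 we are done unless $U=0$ and $q=1$.

In that case $U'$ is a line, and it contains $z'=z-\ell$ for some $\ell\in L_V$. Our bijection is then the projection of $V$ onto the orthogonal complement of $z'$ in $V'$. Its squared determinant is
$$\frac{\operatorname{dist}(z',V)^2}{\|z'\|^2}\le\frac{\operatorname{dist}(z,V)^2}{\operatorname{dist}(z,L_V)^2}<\frac1e .$$
So $D(V'/U')\le D(V)-1$ here as well. ■

**Proof of Theorem 2:** Run Algorithm 1 with $\beta=100h/\epsilon$. Initially, every quotient $V/U$ is spanned by images of coordinate functions, which are lattice vectors of norm at most $2^b$. By Hadamard's inequality the initial potential is at most
$$n\ln(6e\beta4^b)\le11h,$$
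where we used $\ln(h/\epsilon)=\ln(n/\epsilon)+\ln(h/n)\le2h/n$.

By lemmas 2 and 3, $\Phi\le11h$ throughout, and rules 2 and 3 delete weight at most $11h/\beta$. Rule 1 deletes from a group at most seven times what the group has already lost. The total loss is at most $88h/\beta<\epsilon$, which proves (i).

At the end, choose integer-valued functions representing a basis of $L_V$, and let them be the coordinates of the maps $y_i$. The original coordinates lie in $L_V$, which proves (ii).

The Gram matrix of this basis is $G=\frac1m\sum_i\mu_i(S_i)\operatorname{Cov}Y_i$. By (i), $\frac78M\preceq G\preceq M$. Condition (a) now holds because rule 3 is not applicable. Condition (c) holds because $r\le\Phi$ and $\ln\det(\beta M)\le D(V)\le\Phi$.

It remains to check (b). Fix $\theta$, let $\Delta$ be the left side of (b), and let $f\in V$ be the function $\theta^Ty_i(x)$. Write $\langle t\rangle$ for the distance from $t$ to the nearest integer. For suitable phases $t_i$,
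$$1-|\varphi_i(\theta)|=\mathbf E\big[1-\cos2\pi(\theta^TY_i-t_i)\big]\ge8\,\mathbf E\langle\theta^TY_i-t_i\rangle^2 .$$
Rounding $f-t_i$ on each group therefore gives $z\in Z_S$ with $\|f-z\|^2\le\Delta/8$.

If $\Delta\ge1/(3\beta)$ there is nothing to prove. Otherwise $\operatorname{dist}(z,V)^2\le1/(6e\beta)$. Since rule 4 is not applicable, $\operatorname{dist}(z,L_V)\le\sqrt e\,\|f-z\|$. Hence
$$\tfrac78\operatorname{dist}_M(\theta)^2\le\operatorname{dist}(f,L_V)^2\le(1+\sqrt e)^2\Delta/8\le\Delta.\qquad■$$

## 4 A Limit Theorem in Total Variation

We will derive theorem 1 from the following statement, whose extra flexibility is used in sections 5 and 7.

**Theorem 3 (Lattice Limit Theorem)** *Let $T$ be a sum of finitely many independent, finitely supported random vectors $Y_i$ in $\mathbb Z^r$, where $r\ge1$. Let $\Sigma=\operatorname{Cov}T$ be positive definite and let $\tau\ge200r$. Suppose that*

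*(I) $(y-\mathbf EY_i)^T\Sigma^{-1}(y-\mathbf EY_i)\le1/\tau$ for every $i$ and every $y$ in the support of $Y_i$;*

*(II) with $\mathcal F=\{\theta\in[0,1)^r:\operatorname{dist}_\Sigma(\theta)^2>\tau/3000\}$,*
$$\int_{\mathcal F}\exp\Big(-\frac12\sum_i(1-|\varphi_i(\theta)|)\Big)d\theta\le\frac1\tau\det(4\pi\Sigma)^{-1/2}.$$

*Then for every $a\in\mathbb R^r$ and every $\Sigma'$ with $\Sigma/2\preceq\Sigma'\preceq2\Sigma$,*
$$d_{TV}(T,\mathcal N_{\mathbb Z}(a,\Sigma'))=O\Big(\sqrt{r/\tau}+\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F+|\Sigma^{-1/2}(a-\mathbf ET)|\Big).$$

The tools are Cramér's exponential tilting and Fourier inversion, a combination used in high dimensions by Barvinok and Hartigan [BH 10]. The rate matches, up to a logarithm, Zhai's bound in Wasserstein distance [Zh 18]. We need only *upper* bounds on the probabilities of single points, because their logarithms can be averaged under the law of $T$ itself.

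Let $\xi_i=\Sigma^{-1/2}(Y_i-\mathbf EY_i)$. Then
$$\sum_i\mathbf E\,\xi_i\xi_i^T=I,\qquad|\xi_i|^2\le1/\tau,\qquad\sum_i\mathbf E|\xi_i|^4\le r/\tau.$$
Define
$$s_k(v)=\sum_i\mathbf E(v^T\xi_i)^k,\qquad\eta=\sum_i\mathbf E\big[|\xi_i|^2\xi_i\big].$$
We have $s_4(v)\le|v|^4/\tau$. By Cauchy–Schwarz, $s_3(v)^2\le|v|^2s_4(v)$ and $|\eta|^2\le r/\tau$.

For $|v|^2\le\tau/100$, *tilt* each $\xi_i$ by the density $\rho_i=e^{v^T\xi_i}/\mathbf Ee^{v^T\xi_i}$. A subscript $v$ marks tilted quantities. Since $|v^T\xi_i|\le1/10$, we have $\frac12\le\rho_i\le\frac32$. A variance is a minimum of expected squares, so $C_v=\sum_i\operatorname{Cov}_v\xi_i$ lies between $\frac12I$ and $\frac32I$.

**Lemma 4 (Largest Atom after Tilting)** *For $|v|^2\le\tau/100$ and every $y$,*
$$\Pr\nolimits_v[T=y]\le(1+O(r/\tau))\det(2\pi\Sigma)^{-1/2}(\det C_v)^{-1/2}.$$

**Proof:** The probability is at most the integral of $\prod_i|\varphi_{i,v}(\theta)|$ over $[0,1)^r$. The quantity $1-|\varphi_i(\theta)|$ is the minimum over $t$ of $\mathbf E[1-\cos2\pi(\theta^TY_i-t)]$, so tilting at most halves it. By (II) and $\det C_v\le2^r$, the set $\mathcal F$ contributes at most $1/\tau$ times the claimed main term.

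By periodicity, the rest is at most the integral over $\theta^T\Sigma\theta\le\tau/3000$. Substitute $t=2\pi\Sigma^{1/2}\theta$, so that $|t|^2\le\tau/64$. With $\xi_i'$ an independent copy of $\xi_i$,
$$|\varphi_{i,v}(\theta)|^2=\mathbf E_v\cos t^T(\xi_i-\xi_i')\le1-t^T(\operatorname{Cov}_v\xi_i)t+\mathbf E(t^T\xi_i)^4 .$$
Thus the integrand is at most $\exp(-\frac12t^TC_vt+s_4(t))$. This part of the integral is therefore at most the main term times
$$\mathbf E\big[e^{s_4(g)};\ |g|^2\le\tau/64\big],$$
where $g$ is a centered Gaussian with covariance $C_v^{-1}\preceq2I$.

The function $F=s_4^{1/4}$ is a seminorm with $F(t)\le\tau^{-1/4}|t|$, and $\mathbf EF(g)^4\le12r/\tau$. Let $\zeta=\tau^{1/4}(F(g)-\mathbf EF(g))_+$. Then $\zeta\le|g|$, and Gaussian concentration gives $\Pr[\zeta>x]\le e^{-x^2/4}$. Also
$$s_4(g)\le96r/\tau+8\zeta^4/\tau,$$
and the last term is at most $\zeta^2/8$ when $|g|^2\le\tau/64$. Using $e^s\le1+se^s$, the expectation above is at most
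$$1+2\,\mathbf E\big[(96r/\tau+8\zeta^4/\tau)e^{\zeta^2/8}\big]=1+O(r/\tau).\qquad■$$

**Lemma 5 (Determinant after Tilting)** *For $|v|^2\le\tau/100$,*
$$-\ln\det C_v\le-\eta^Tv+O(|v|^2/\tau).$$

**Proof:** Since $C_v\succeq\frac12I$,
$$-\ln\det C_v\le-\operatorname{tr}(C_v-I)+\|C_v-I\|_F^2.$$
Write $C_v-I=P-Q$, where
$$P=\sum_i\mathbf E\big[(\rho_i-1)\xi_i\xi_i^T\big],\qquad Q=\sum_i(\mathbf E_v\xi_i)(\mathbf E_v\xi_i)^T .$$
Let $\sigma_i^2=\mathbf E(v^T\xi_i)^2$, so that $\sum_i\sigma_i^2=|v|^2$. From $1\le\mathbf Ee^{v^T\xi_i}\le1+\sigma_i^2$ we get
$$\rho_i\ge1+v^T\xi_i-2\sigma_i^2,\qquad\mathbf E(\rho_i-1)^2\le2\sigma_i^2 .$$
The first inequality gives $\operatorname{tr}P\ge\eta^Tv-2|v|^2/\tau$. The second gives $\|Q\|_F\le\operatorname{tr}Q\le2|v|^2/\tau\le1$. Finally, for any matrix $R$ with $\|R\|_F=1$, Cauchy–Schwarz gives
$$\operatorname{tr}(PR)^2\le2|v|^2\sum_i\mathbf E(\xi_i^TR\xi_i)^2\le\frac{2|v|^2}\tau\sum_i\mathbf E|R\xi_i|^2=\frac{2|v|^2}\tau .$$
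So $\|P\|_F^2\le2|v|^2/\tau$, and the lemma follows. ■

**Proof of Theorem 3:** Let $P(y)=\Pr[T=y]$, and let $g$ be the continuous Gaussian density with the mean and covariance of $T$. Suppose $u=\Sigma^{-1/2}(y-\mathbf ET)$ satisfies $|u|^2\le\tau/100$. Tilting by $v=u$ gives
$$P(y)=e^{-|u|^2}\Pr\nolimits_u[T=y]\prod_i\mathbf Ee^{u^T\xi_i}.$$
By Taylor expansion, the product is at most $\exp(|u|^2/2+s_3(u)/6+s_4(u))$. Lemmas 4 and 5 now yield
$$\ln\frac{P(y)}{g(y)}\le\frac{s_3(u)}6-\frac{\eta^Tu}2+s_4(u)+O\Big(\frac{r+|u|^2}\tau\Big).\tag{2}$$

We average (2) with $y=T$, that is, with $u$ equal to $U=\sum_i\xi_i$. We have $\mathbf EU=0$ and $\mathbf E|U|^2=r$. With independent copies $\xi_i'$,
$$\mathbf Es_3(U)=\sum_{i,j}\mathbf E(\xi_j^T\xi_i')^3\le\frac1\tau\sum_{i,j}\mathbf E(\xi_j^T\xi_i')^2=\frac r\tau .$$
For fixed $w$ we have $\mathbf E(w^TU)^4\le3|w|^4+s_4(w)\le4|w|^4$. Hence $\mathbf Es_4(U)\le4r/\tau$.

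Next consider the event $\mathcal B=\{|U|^2>\tau/100\}$, on which (2) is unavailable. Markov's inequality gives $\Pr[\mathcal B]\le100r/\tau$. Moreover,
$$\operatorname{Var}|U|^2=\sum_i\operatorname{Var}|\xi_i|^2+4\sum_{i<j}\mathbf E(\xi_i^T\xi_j)^2\le3r.$$
On $\mathcal B$ we have $|U|^2\ge2r$, so $|U|^2\le400(|U|^2-r)^2/\tau$. Thus $\mathbf E[|U|^2;\mathcal B]=O(r/\tau)$. By Cauchy–Schwarz, $\mathbf E[|s_3(U)|;\mathcal B]$ and $\mathbf E[|\eta^TU|;\mathcal B]$ are also $O(r/\tau)$. Therefore
$$\mathbf E\Big[\ln\frac{P(T)}{g(T)};\ \mathcal B^c\Big]\le O(r/\tau).\tag{3}$$

Let $g'$ be the Gaussian density with parameters $(a,\Sigma')$. Put $B=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ and $w=\Sigma^{-1/2}(a-\mathbf ET)$. We may assume $|w|\le1$. Then
$$2\ln\frac{g(T)}{g'(T)}=\ln\det B+(U-w)^TB^{-1}(U-w)-|U|^2 .$$
This has expectation $\ln\det B+\operatorname{tr}B^{-1}-r+w^TB^{-1}w=O(\|B-I\|_F^2+|w|^2)$, and it has absolute value $O(|U|^2)$ on $\mathcal B$.

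We also need to normalize $g'$. For nonzero $z\in\mathbb Z^r$, some $z^TY_i$ is a nonconstant integer variable, so it takes a value at least $1/2$ from its mean. By (I), $z^T\Sigma z\ge\tau/4$. By fact 4, the mass function $\gamma$ of $\mathcal N_{\mathbb Z}(a,\Sigma')$ satisfies $\gamma\ge g'/(1+1/\tau)$.

Let $\ell=\ln(P(T)/\gamma(T))$ and $\kappa=r/\tau+\|B-I\|_F^2+|w|^2$. Together with (3), the last two paragraphs give $\mathbf E[\ell;\mathcal B^c]\le O(\kappa)$. Hence
$$\sum_y\sqrt{P(y)\gamma(y)}=\mathbf Ee^{-\ell/2}\ge\mathbf E[1-\ell/2;\ \mathcal B^c]\ge1-O(\kappa).$$
The theorem follows from the Hellinger bound $d_{TV}(P,\gamma)^2\le2\big(1-\sum_y\sqrt{P(y)\gamma(y)}\big)$. ■

**Proof of Theorem 1:** Apply theorem 2 with $m=1$, and put $\beta=100h/\epsilon$ and $H=11h$. If $r=0$ there is nothing more to prove. Otherwise let $\Sigma=NM$ and $\tau=N/\beta$. The hypothesis on $N$ gives $\tau\ge CH\ln2H$.

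Condition (I) is (a). By (b), the integrand in (II) is at most $e^{-\tau/18000}$. By (c), $\det(4\pi\Sigma)\le(4\pi e\tau)^H$. So (II) holds, and theorem 3 gives the distance $O(\sqrt{r/\tau})=O(h/\sqrt{\epsilon N})$. ■

## 5 Putting the Outliers Back

We now describe the original sum, with nothing removed. In this section $N\ge2$ and $h_N=n(b+\ln nN)$.

**Theorem 4 (Independent Summands)** *Let $X_1,\dots,X_N$ be independent random vectors in $\mathbb Z_b^n$ and let $0<\delta<1$. Then*
$$d_{TV}\Big(\sum_iX_i,\ c+AZ+\sum_iR_i\Big)\le\delta,$$
*where $c$ is an integer vector, $A$ is an integer matrix, $Z$ is a discrete Gaussian of dimension $O(h_N)$, the variables $Z,R_1,\dots,R_N$ are independent, and*
$$\sum_i\Pr[R_i\ne0]=O\big(h_N^2(\delta^{-2}+\ln h_N)\big).$$

The summands that are not outliers form a random subfamily, so we first extend the limit theorem to such families. Call $Y_1,\dots,Y_N$ *admissible* if they are $(\beta,H)$-regular with $\tau_0=N/\beta\ge CH\ln2H$. Write $\Sigma_0=NM$.

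**Lemma 6 (Random Multiplicities)** *Let $Y_1,\dots,Y_N$ be admissible with $r\ge1$. Let $\nu_i$ be independent nonnegative integer variables such that $\Pr[\nu_i\ge1]\ge1/5$, $\mathbf E\nu_i\le1$ and $\operatorname{Var}\nu_i\le3$ whenever $Y_i$ is not constant. Let $\bar\Sigma=\sum_i\mathbf E\nu_i\operatorname{Cov}Y_i$, summed over these $i$.*

*There is a function $\operatorname{err}(\nu)$, of expectation $O(\sqrt{r/\tau_0})$, with the following property. Fix $\nu$. Let $T$ be an integer vector plus a sum of $\nu_i$ independent copies of each $Y_i$, taken with any fixed signs. If $|\Sigma_0^{-1/2}(a-\mathbf ET)|^2\le r/\tau_0$, then $d_{TV}(T,\mathcal N_{\mathbb Z}(a,\bar\Sigma))\le\operatorname{err}(\nu)$.*

**Proof:** Constant summands play no role, and signs affect neither covariances nor $|\varphi_i|$. Let $\Sigma=\sum_i\nu_i\operatorname{Cov}Y_i$.

We have $\Sigma_0/5\preceq\bar\Sigma\preceq\Sigma_0$. The matrices $\bar\Sigma^{-1/2}(\operatorname{Cov}Y_i)\bar\Sigma^{-1/2}$ thus have trace at most $5/\tau_0$ each, and total trace at most $5r$. By independence,
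$$\mathbf E\|\bar\Sigma^{-1/2}\Sigma\bar\Sigma^{-1/2}-I\|_F^2\le75r/\tau_0 .$$
Except with probability $O(r/\tau_0)$, this norm is at most $1/2$. Then $\Sigma_0/10\preceq\Sigma\preceq2\Sigma_0$, and (I) holds with $\tau=\tau_0/10$. Also $\mathcal F$ is contained in the fixed set $\mathcal F_0=\{\theta:\operatorname{dist}_{\Sigma_0}(\theta)^2>\tau_0/60000\}$.

For $0\le x\le1$ we have $\mathbf Ee^{-\nu_ix/2}\le e^{-x/15}$. By (b), the integral in (II), taken over $\mathcal F_0$, has expectation at most $e^{-c_0\tau_0}$. By (c) and Markov's inequality, it exceeds $\tau^{-1}\det(8\pi\Sigma_0)^{-1/2}$ with probability at most $1/\tau_0$.

Outside these two exceptional events, apply theorem 3 with $\Sigma'=\bar\Sigma$. Its Frobenius term is at most twice the norm estimated above. On the exceptional events put $\operatorname{err}(\nu)=1$. ■

**Lemma 7 (Restoring the Outliers)** *Let $Y_1,\dots,Y_N$ be admissible, and let $A$ be a homomorphism from $\mathbb Z^r$ to an abelian group. Let $X_1,\dots,X_N$ be independent, where $X_i$ is a mixture of $c_i+AY_i$, with probability $1-q_i$, and an arbitrary discrete variable $O_i$. Suppose $q_i\le1/4$ whenever $Y_i$ is not constant.*

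*Then $\sum_iX_i$ is within $O(\sqrt{r/\tau_0})$ of $\sum_ic_i+AW+\sum_iR_i$, where the terms are independent and*

*(i) $R_i$ is a mixture of $0$ and, with probability $q_i$, of $O_i-c_i-AY_i'$, where $Y_i'$ is an independent copy of $Y_i$;*

*(ii) $W$ is a translated compound Poisson vector in $\mathbb Z^r$ that is within $O(\sqrt{r/\tau_0})$ of a discrete Gaussian.*

**Proof:** For $r=0$ the two laws coincide, so let $r\ge1$. Among the differences of two support points of a common $Y_i$ there are $r$ independent ones. By (a), each has squared length at most $4/\tau_0$ in the norm given by $\Sigma_0^{-1}$. By fact 3, some $w_0\in\mathbb Z^r$ is within squared distance $r/\tau_0$ of $\sum_i\mathbf EY_i$ in this norm.

Let $P_i$ be Poisson with mean $\frac12-q_i$, or $0$ if $Y_i$ is constant. Let $W$ be $w_0$ plus the sum, over all $i$, of $P_i$ independent copies of $Y_i-Y_i'$. Lemma 6 with $\nu_i=2P_i$ and $a=w_0$ proves (ii).

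Use the same indicators $J_i$, of mean $q_i$, and the same $O_i$ to generate the mixtures $X_i$ and $R_i$. Given these, the two sums to be compared are the images, under one affine map, of
$$T_1=\sum_i(1-J_i)Y_i\qquad\text{and}\qquad T_2=W-\sum_iJ_iY_i'.$$
Their multiplicities are $1-J_i$ and $2P_i+J_i$. For nonconstant $Y_i$, both satisfy the hypotheses of lemma 6 and both have mean $1-q_i$. They therefore give the same $\bar\Sigma$.

The center $a=\sum_i(1-J_i)\mathbf EY_i$ is allowed for both, and it does not depend on the $P_i$. So, on average over $J$, the conditional laws of $T_1$ and $T_2$ are within $O(\sqrt{r/\tau_0})$ of the same discrete Gaussian. ■

**Proof of Theorem 4:** Let $k=Ch_N^2(\delta^{-2}+\ln h_N)$. If $k\ge N$, take $r=0$ and $R_i=X_i$. Otherwise apply theorem 2 to the laws of the $X_i$, with $m=N$ and $\epsilon=k/N$. Then $h\le h_N$ and $\tau_0=k/(100h)$, so the lifted family is admissible.

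Apply lemma 7 with $q_i=1-\mu_i(S_i)$, and replace $W$ by the nearby discrete Gaussian. We have $\sum_iq_i\le k$, and the error is $O(h/\sqrt k)\le\delta$. ■

For identical distributions the remainder can be made compound Poisson too. We use the bound of Barbour and Hall [BaH 84],
$$d_{TV}\big(\mathrm{Binomial}(N,q),\ \mathrm{Poisson}(Nq)\big)\le q.\tag{4}$$

**Corollary 1 (Infinitely Divisible Approximation)** *The sum of $N$ independent samples from any distribution on $\mathbb Z_b^n$ is within*
$$O\Big(\big(h_N^2\ln h_N/N\big)^{1/3}\Big)$$
*in total variation of a translated compound Poisson law on $\mathbb Z^n$.*

**Proof:** Let $\epsilon=(h_N^2\ln h_N/N)^{1/3}$. We may assume $\epsilon\le c_0$. Apply theorem 2 with $m=1$, and take $N$ copies of the lifted variable. Since $h\le h_N$, we have $\tau_0\ge h_N\ln h_N/(100\epsilon^2)$. So these copies are admissible, and $\sqrt{r/\tau_0}=O(\epsilon)$.

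In lemma 7, $\sum_iR_i$ is now a sum of $\mathrm{Binomial}(N,q)$ independent, identically distributed terms, with $q\le\epsilon$. By (4) it is within $\epsilon$ of a compound Poisson law. Adding the independent term $\sum_ic_i+AW$ gives a translated compound Poisson law. ■

## 6 Sums over Arbitrary Support

The bound on the number of bits served only to bound the initial potential. It can be replaced by an assumption on the sum itself.

**Theorem 5 (Arbitrary Abelian Groups)** *Let $X_1,\dots,X_N$, with $N\ge2$, be independent discrete random elements of an abelian group $G$. Suppose that $\sum_iX_i$ takes some value with probability at least $e^{-d}$, where $d\ge1$. For every $0<\delta<1$,*
$$d_{TV}\Big(\sum_iX_i,\ c+AZ+\sum_iR_i\Big)\le\delta,$$
*where $c\in G$, $A:\mathbb Z^r\to G$ is a homomorphism, $Z$ is a discrete Gaussian of dimension $r=O(d\ln N)$, the variables $Z,R_1,\dots,R_N$ are independent, and*
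$$\sum_i\Pr[R_i\ne0]=O\big((d\ln N)^2(\delta^{-2}+\ln N)\big).$$

We first find crude coordinates, using dissociated sets in the manner of [TV 09]. Algorithm 1 then improves them.

**Proof:** Let $k=C(d\ln N)^2(\delta^{-2}+\ln N)$. As before we may assume $k<N$. Let $n=\lceil2d\rceil$. For a tuple $g$ of group elements, let $\operatorname{Span}g$ be the set of its combinations with coefficients in $\{-1,0,1\}$. Call a tuple *dissociated* if its subset sums are distinct.

Let $X_i'$ be an independent copy of $X_i$, and let $\Delta_i=X_i-X_i'$. With independent fair bits $\sigma_i$, the sum $\sum_iX_i$ has the same law as $\sum_iX_i'+\sum_i\sigma_i\Delta_i$. If some $n+1$ of the $\Delta_i$ are dissociated, then each value has conditional probability at most $2^{-n-1}\le e^{-d}/2$ over the bits.

So with probability at least $e^{-d}/2$, every dissociated subfamily has at most $n$ members. In that event a maximal one has all the $\Delta_j$ in its Span.

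We claim that some $g\in G^n$ satisfies $\sum_j\Pr[\Delta_j\notin\operatorname{Span}g]\le k/16$. Suppose not. Fix a set $I$ of at most $n$ indices and condition on $(\Delta_i)_{i\in I}$. The other $\Delta_j$ all lie in its Span with probability at most $e^{n-k/16}$. A union bound gives
$$e^{-d}/2\le(N+1)^ne^{n-k/16},$$
contrary to the choice of $k$.

Fix such a $g$. By averaging, choose values $x_i$ of $X_i'$ so that the numbers $q_i'=\Pr[X_i-x_i\notin\operatorname{Span}g]$ sum to at most $k/16$. Fix a coefficient vector in $\{-1,0,1\}^n$ for each element of $\operatorname{Span}g$. If $q_i'\le1/8$, let $\mu_i$ be the law of the coefficient vector of $X_i-x_i$, conditioned on $X_i-x_i\in\operatorname{Span}g$. Otherwise let $\mu_i$ be a point mass.

Apply theorem 2 with $b=1$, $m=N$ and $\epsilon=k/(2N)$. Here $h=O(d\ln N)$, and the lifted family is admissible.

Compose the resulting matrix with the homomorphism $\mathbb Z^n\to G$ given by $g$. Each $X_i$ is then a mixture as in lemma 7. If $q_i'\le1/8$, we have $q_i\le q_i'+1-\mu_i(S_i)$, which is at most $1/4$ unless $Y_i$ is constant. If $q_i'>1/8$, then $Y_i$ is constant and we take $q_i=1\le8q_i'$. Thus $\sum_iq_i\le k$, and lemma 7 gives error $O(h/\sqrt k)\le\delta$. ■

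## 7 Sample Complexity

A distribution on $\mathbb Z_b^n$ has exponentially many parameters. After outlier removal, the law of its sums is determined approximately by polynomially many bits.

**Corollary 2 (Learning the Sum)** *Let $\epsilon N\ge Ch^2\ln2h$. There is a list of $2^{O(h^3\ln N)}$ distributions, depending only on $n,b,\epsilon,N$, with the following property. For every $\mu$ and the set $S$ constructed in theorem 1, the sum of $N$ samples from $\mu$ conditioned on $S$ is within $O(h/\sqrt{\epsilon N})$ of a member of the list. Consequently, the law of this sum can be estimated within $O(h/\sqrt{\epsilon N})+\delta$, with probability $9/10$, from $O(h^3\ln N/\delta^2)$ independent observations of it.*

**Proof:** We may assume $r\ge1$. Take $r$ independent differences of lifted points. Each has length at most $2$ in the norm given by $(\beta M)^{-1}$, and its image under $A$ has entries at most $2^{b+1}$ in absolute value. Change coordinates to the basis of $\mathbb Z^r$ supplied by fact 3.

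Now $A$ has entries at most $r2^{b+1}$, and $(\beta M)^{-1}$ has trace at most $4r^3$. Since $\det(\beta M)\le e^{11h}$, all eigenvalues of $\Sigma=NM$ lie between $e^{-O(h\ln N)}$ and $e^{O(h\ln N)}$.

Translate $T$ by a lattice vector so that its mean lies in $[0,1)^r$. The sum becomes $c'+AT$, where $c'$ has entries at most $N2^b+r^22^{b+1}$. By theorem 3, rounding the entries of the mean and of $\Sigma$ to $O(h\ln N)$ bits adds only $O(1/N)$ to the error bound. The total description has $O(h^3\ln N)$ bits.

For the last claim, use the minimum distance estimate [DL 01]. Given $O(\ln L/\delta^2)$ observations, it selects from a list of $L$ distributions one whose error is at most three times the best plus $\delta$, with probability $9/10$. ■

## 8 A Nearly Matching Lower Bound

We show that no choice of $S$, and no lift of any dimension, does much better than theorem 1.

**Theorem 6 (Lower Bound)** *Let $r_0=n\lceil b/\log_2(N+1)\rceil$. Suppose $\epsilon\le c_0$ and $\epsilon N\ge Cr_0$. There is a distribution $\mu$ on $\mathbb Z_b^n$ with the following property. For every $S$ with $\mu(S)\ge1-\epsilon$ and every lift of $S$, the sum of the lifts of $N$ samples from $\mu$ conditioned on $S$ is at distance*
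$$\Omega\Big(\min\Big\{1,\ \frac{r_0}{\sqrt{\epsilon N}}\Big\}\Big)$$
*from every discrete Gaussian.*

Under these hypotheses $n/\epsilon\le N$, so $h=O(r_0\log N)$. Like the lower bound in [DV 04], the example places a geometric progression on each axis. The logarithm of a Gaussian is quadratic, and we will detect a cubic term by taking third differences over a random cube.

**Proof:** Put mass $1-2\epsilon$ at the origin. Put mass $2\epsilon/r_0$ at each of the $r_0$ points $(N+1)^je_l$, where $0\le j<r_0/n$ and $1\le l\le n$. Any allowed $S$ contains the origin and $s\ge r_0/2$ of the other points. Each of these has the same conditional probability $p\in[2\epsilon/r_0,3\epsilon/r_0]$. Let $\lambda=Np\ge C$.

Let $k=(k_0,\dots,k_s)$ count the occurrences of these points, with $k_0$ counting the origin. The lifted sum is a linear function of $k$. It also determines $k$, because the original sum does. Let $\ell(k)$ be the logarithm of the ratio of the probability of the lifted sum to its mass under a given discrete Gaussian. By the multinomial formula,
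$$\ell(k)=-\sum_{j=0}^s\psi(k_j)+(\text{a polynomial of degree at most }2),$$
where $\psi(t)=\ln\Gamma(t+1)$.

Split $N$ into three parts that differ by at most one. For the $l$th part draw two independent count vectors $k^{l,0}$ and $k^{l,1}$. For $\sigma\in\{0,1\}^3$, the vector $k^\sigma=\sum_lk^{l,\sigma_l}$ has the same law as $k$. The alternating sum over $\sigma$ annihilates quadratics, so
$$\sum_\sigma(-1)^{|\sigma|}\ell(k^\sigma)=-\sum_{j=0}^s\Theta_j,\qquad\Theta_j=\sum_\sigma(-1)^{|\sigma|}\psi(k_j^\sigma).\tag{5}$$
By the mean value theorem,
$$\Theta_j=\psi'''(\zeta_j)\prod_{l=1}^3\big(k_j^{l,0}-k_j^{l,1}\big)$$
for some $\zeta_j$ between the least and greatest of the $k_j^\sigma$. Recall that $\psi'''(t)\sim-t^{-2}$.

By (4), at a cost of $O(\epsilon)$ in probability, we may treat the counts with $j\ge1$ as independent Poisson variables. Then $\Theta_1,\dots,\Theta_s$ are independent and symmetric. As $\lambda\to\infty$, each $\sqrt\lambda\,\Theta_j$ converges in law to a nonzero constant times a product of three independent standard normals. Hence $\Pr[|\Theta_j|\ge c_0/\sqrt\lambda]\ge1/2$, and with probability at least $1/2$ this inequality holds for at least half of the indices.

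Given the absolute values, the signs are independent. By the Paley–Zygmund inequality, $|\sum_{j\ge1}\Theta_j|$ is then at least half of $(\sum_{j\ge1}\Theta_j^2)^{1/2}$ with probability at least $3/16$. Returning to the true counts,
$$\Pr\Big[\Big|\sum_{j\ge1}\Theta_j\Big|\ge\frac{c_0r_0}{\sqrt{\epsilon N}}\Big]\ge\frac3{32}-O(\epsilon).$$

The term $\Theta_0$ is negligible. With probability $1-O(\epsilon)$ every $k_0^\sigma$ is at least $N/2$, and the product of the three differences has expected absolute value $O((\epsilon N)^{3/2})$. So $|\Theta_0|\le\sqrt{\epsilon/N}$ with probability $1-O(\epsilon)$.

For sufficiently small $\epsilon$, the left side of (5) therefore has absolute value at least $8t$ with probability at least $1/20$, where $t=\Omega(r_0/\sqrt{\epsilon N})$. Hence $\Pr[|\ell(k)|\ge t]\ge1/160$, and
$$2\,d_{TV}\ge\mathbf E\big|1-e^{-\ell(k)}\big|\ge(1-e^{-t})/160.\qquad■$$

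## 9 Some Properties of Lattices

The following facts are standard. Each lattice spans its Euclidean space, and a subspace is rational if it is spanned by lattice vectors.

**Fact 1** *If $U$ is a rational subspace for a lattice $L$ in $V$, then the image of $L$ in $V/U$ is a lattice, and $\operatorname{vol}(V)=\operatorname{vol}(U)\operatorname{vol}(V/U)$.*

**Proof:** Extend a basis of $L\cap U$ to a basis of $L$, and orthogonalize. ■

**Fact 2** *Let $\pi:V\to V'$ be linear, not increase norms, and map a lattice $L$ into a lattice $L'$. Let $U'\subset V'$ be rational with $\pi V+U'=V'$. Then $U=\pi^{-1}(U')$ is rational, and the induced map $\bar\pi:V/U\to V'/U'$ is a bijection with $|\det\bar\pi|\le1$. If it maps one quotient lattice into the other with index $q$, then*
$$\operatorname{vol}(V'/U')=|\det\bar\pi|\operatorname{vol}(V/U)/q.$$

**Proof:** In lattice bases $\pi$ has an integer matrix, so $U$ is rational. The induced map is bijective by construction. It does not increase quotient norms, so its singular values are at most one. The formula is the change of variables. ■

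**Fact 3** *Let $d_1,\dots,d_r\in\mathbb Z^r$ be linearly independent. Then $\mathbb Z^r$ has a basis of vectors of the form $\sum_jt_jd_j$ with $0\le t_j\le1$. In any Euclidean norm, every point of $\mathbb R^r$ is within squared distance $\frac14\sum_j|d_j|^2$ of $\mathbb Z^r$.*

**Proof:** For the $k$th basis vector, take a lattice vector in the span of $d_1,\dots,d_k$ with least positive coefficient of $d_k$, and reduce its other coefficients modulo one. For the second claim, expand the point in the $d_j$ and round the coefficients independently and without bias. ■

**Fact 4** *Suppose $\tau\ge200r$ and $z^T\Sigma z\ge\tau/4$ for all nonzero $z\in\mathbb Z^r$. Any Gaussian density with covariance $\Sigma'\succeq\Sigma/2$ sums to at most $1+1/\tau$ over $\mathbb Z^r$.*

**Proof:** By Poisson summation, the sum is at most $\sum_ze^{-\pi^2z^T\Sigma z}$. By packing, at most $(2k+3)^r\le5^{kr}$ lattice vectors have $\Sigma$-length in $[k\sqrt\tau/2,(k+1)\sqrt\tau/2)$, for $k\ge1$. The nonzero vectors thus contribute at most
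$$\sum_{k\ge1}5^{kr}e^{-2k\tau}\le\sum_{k\ge1}e^{-k\tau}\le1/\tau.\qquad■$$
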